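# The Lagrange principle without closed range: a second-order constraint qualification and its converse

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of $f$ subject to $F(x)\in Q$, with $Q$ a closed convex subset of a Banach space, when the cone in Robinson's constraint qualification is dense but need not be the whole space. We assume that $f'$ and $F'$ are Lipschitz and that $F$ is twice differentiable at the local solution. We prove that an ordinary Lagrange multiplier exists if $F$ is 2-regular along the kernel of its first derivative. No image has to be closed. For Hilbert spaces with separable domain we prove a converse. Apart from two cases in which every objective satisfies the multiplier rule, this condition is necessary for the Lagrange principle to hold for all problems of the stated smoothness that share the first derivative of $F$ and the restriction of its second derivative to the kernel. For equality constraints on a Hilbert space, Lipschitz continuity of $f'$ cannot be replaced by any weaker modulus of continuity.

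**Keywords** Lagrange principle · Nonclosed range · Constraint qualification · 2-regularity · Second-order condition

**Mathematics Subject Classification** 49K27 · 90C48 · 47J07

## 1 Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in D=\{x\in X\mid F(x)\in Q\},\tag{1}$$

where $X$ and $Y$ are real Banach spaces and $Q\subset Y$ is closed and convex. Fix $\bar x\in D$. Unless stated otherwise, we assume the following.

**(S)** The derivatives $f'$ and $F'$ exist and are Lipschitz near $\bar x$, with a constant $\kappa$, and $F$ is twice Fréchet differentiable at $\bar x$.

Put

$$\bar y=F(\bar x),\quad \ell=f'(\bar x),\quad A=F'(\bar x),\quad B=F''(\bar x),\quad K=\operatorname{cone}(Q-\bar y),\quad N=K^\circ .$$

The *Lagrange principle* asserts that at a local solution $\bar x$ there are multipliers with

$$\lambda_0\ell+A^*\lambda=0,\qquad \lambda_0\ge0,\quad\lambda\in N,\quad(\lambda_0,\lambda)\ne0 .\tag{2}$$

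In two cases (2) can be satisfied for every $\ell$, whether or not $\bar x$ is optimal:

$$\operatorname{im}A-K\ \text{ is not dense in }Y,\tag{3}$$

$$A^*N=X^*.\tag{4}$$

Indeed, (3) is equivalent to the solvability of (2) with $\lambda_0=0$. The classical nontrivial case is Robinson's constraint qualification $\operatorname{im}A-K=Y$, under which (2) holds with $\lambda_0=1$ [16, 17, 19].

In infinite dimensions the cone $\operatorname{im}A-K$ can also be dense without being equal to $Y$. This happens for compact operators with dense image, and for control systems whose linearization is approximately but not exactly controllable. The principle may then fail [13]. The usual hypotheses are designed to exclude this case: a closed image [16], a nonempty relative interior [7, Proposition 3.18], or finite codimension [14, 15].

When Robinson's condition fails, one can turn to the second derivative of $F$. The notion of 2-regularity goes back to Tret'yakov [18] and Avakov [3]. Avakov and Arutyunov [4] treated equality constraints with a nonclosed image, and Arutyunov, Avakov and Izmailov [2] developed the theory for the general problem (1). Later work is represented by [5, 10]. A different second-order method, based on the index of the Hessian, applies when $Y$ is finite-dimensional [1].

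In the dense case, the theory of [2] stops short of (2). For $Q=\{0\}$, Theorem 3 of [2] then shows that $\ell$ vanishes on $\ker A$, which only places $\ell$ in the weak* closure of $\operatorname{im}A^*$. To obtain a multiplier, [2] requires a closed subspace between $\operatorname{im}A$ and $\operatorname{im}A-K$, and notes that existence is otherwise not guaranteed. For $Q=\{0\}$ and a nonclosed image there is no such subspace.

We show that 2-regularity nevertheless produces an exact multiplier. Under (S), the Lagrange principle holds whenever

$$\operatorname{im}A+B[h,\ker A]-K=Y\tag{5}$$

for some $h\in\ker A$. The choice $h=0$ gives Robinson's condition.

We also prove a converse for Hilbert spaces $X$ and $Y$ with $X$ separable. Prescribe $Q$, $\bar y$, $A$ and the restriction of $B$ to $\ker A\times\ker A$. Then the Lagrange principle holds for all problems with these data that satisfy (S) **if and only if (3) holds, (4) holds, or (5) holds for some $h\in\ker A$**. So, for these data and outside the two trivial cases, 2-regularity is exactly the hypothesis that the classical principle needs. To our knowledge, neither direction was known, even for $Q=\{0\}$.

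Section 2 states the main theorem, and Section 3 contains two lemmas. Section 4 proves that multipliers exist, together with a second-order condition, and Section 5 proves the converse. Section 6 examines the smoothness assumptions, and Section 7 gives examples.

We write $U_X$ for the closed unit ball of $X$ and $\sigma(\cdot,S)$ for the support function of $S$. We put $Q_0=Q-\bar y$ and $Q_1=Q_0\cap U_Y$, so that $K=\operatorname{cone}Q_1$. The outer second-order tangent set $T^2_Q(\bar y,d)$ consists of all $w$ such that $\operatorname{dist}(\bar y+t_kd+\frac12t_k^2w,Q)=o(t_k^2)$ for some $t_k\downarrow0$. Hilbert spaces are identified with their duals.

## 2 2-regularity conditions

For $l\in X^*$, let $C_l=\{\xi\in X\mid A\xi\in K,\ \langle l,\xi\rangle\le0\}$.

**Definition 1** The mapping $F$ is *2-regular at $\bar x$ in a direction $h\in X$ relative to $l$* if

$$\operatorname{im}A+B[h,C_l]-K=Y.\tag{6}$$

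It is *2-regular along the kernel* if (5) holds for some $h\in\ker A$.

For $l=0$, condition (6) is the 2-regularity of [2, Definition 1 and Proposition 1]. If $l$ vanishes on $\ker A$, then (5) implies (6).

Let $\mathcal H$ be the set of $h\in\ker A$ that satisfy (5). Clearly $\mathcal H=-\mathcal H$. Condition (5) is Robinson's condition for the operator $(x,\xi)\mapsto Ax+B[h,\xi]$ on $X\times\ker A$. That condition is preserved under small perturbations of the operator [17], so $\mathcal H$ is open in $\ker A$.

**Theorem 1**

(a) *Let $X,Y$ be Banach spaces, let (S) hold, and let $\bar x$ be a local solution of (1). If $F$ is 2-regular along the kernel, then (2) has a solution. If in addition $\operatorname{im}A-K$ is dense, one can take $\lambda_0=1$.*

(b) *Let $X,Y$ be Hilbert spaces with $X$ separable. Let $Q\subset Y$ be closed and convex, $\bar y\in Q$ and $A\in\mathcal L(X,Y)$. Let $B_0:\ker A\times\ker A\to Y$ be continuous, symmetric and bilinear. Suppose that (3) and (4) fail and that*

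$$\operatorname{im}A+B_0[h,\ker A]-K\ne Y\qquad\forall\,h\in\ker A .$$

*Then there are a linear $f$ and a mapping $F$ satisfying (S), with $F(\bar x)=\bar y$, $F'(\bar x)=A$ and $F''(\bar x)=B_0$ on $\ker A\times\ker A$, such that $\bar x$ is a local solution of (1) and (2) has no solution.*

Parts (a) and (b) are proved in Sections 4 and 5. Together they give the equivalence stated in the introduction.

## 3 Auxiliary results

The first lemma refines the distance estimate of [2, Lemma 3]. From [2] we borrow the device of contracting towards $\bar x$ in order to exploit the convexity of $Q$. The new point is the second inequality in (7). Removing a residual of size $\delta t^2$ takes a step of size $\delta t$, but this step raises $l$ only by $O(\delta t^2)$.

**Lemma 1** *Let $l\in X^*$ and $h\in X$ satisfy $\langle l,h\rangle\le0$ and (6). There exist $\delta_0,c>0$ with the following property. Suppose that $v\in X$, $\delta\in(0,\delta_0]$, $t_k\downarrow0$, and*

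$$\operatorname{dist}(F(\bar x+t_kh+t_k^2v),Q)<\delta t_k^2$$

*for large $k$. Then for large $k$ there are $z_k$ with $\bar x+z_k\in D$ and*

$$\|z_k-t_kh\|\le c\delta t_k,\qquad\limsup_{k\to\infty}t_k^{-2}\langle l,z_k\rangle\le\langle l,v\rangle+c\delta.\tag{7}$$

*Proof* The set

$$S=AU_X+B\big[h,\{\xi\in U_X\mid A\xi\in Q_0,\ \langle l,\xi\rangle\le0\}\big]-Q_0$$

is convex and contains $0$. By (6) it is absorbing. Baire's theorem therefore gives $0\in\operatorname{int}\operatorname{cl}S$. Hence there is $a>0$ such that every $y\in U_Y$ can be written as

$$y=Ax+B[h,\xi]-aq_1+e,$$

where

$$\|x\|,\|\xi\|\le a,\quad A\xi=aq_2,\quad\langle l,\xi\rangle\le0,\quad q_1,q_2\in Q_0,\quad\|e\|\le\tfrac18 .$$

Choose $r\in(0,1]$ with $ar\|B\|\le\frac18$, and set $\delta_0=\min\{1,r/(7a)\}$. Put $\Phi(z)=F(\bar x+z)-\bar y$. For small $t>0$, let $Z_t=th+rtU_X$ and $\varepsilon=a(t+t^2)$. With $y$ associate

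$$d=t\xi+t^2x,\qquad q=\frac{tq_2+t^2q_1}{t+t^2}\in Q_0 .$$

On $Z_t$ we have $\Phi'(z)=A+B[z,\cdot]+o(t)$. Thus, for small $t$, uniformly in $y\in U_Y$ and $z\in Z_t$,

$$\|\Phi'(z)d-t^2y-\varepsilon q\|\le\tfrac13t^2,\qquad\|d\|\le2at,\qquad\langle l,d\rangle\le a\|l\|t^2.\tag{8}$$

Moreover, with $M=2\kappa(\|h\|+1)^2$,

$$\|\Phi'(z')z-\Phi(z)\|\le Mt^2\qquad\forall\,z,z'\in Z_t.\tag{9}$$

Fix $t=t_k$ with $k$ large, and put $\rho_i=2^{-i}\delta$. We construct $u_i\in Z_t$ and $p_i\in Q_0$ such that

$$\|\Phi(u_i)-p_i\|\le\rho_it^2.\tag{10}$$

Start with $u_0=th+t^2v$. A suitable $p_0$ exists by hypothesis. Given $u_i$ and $p_i$, take $d$ and $q$ associated with $y=(p_i-\Phi(u_i))/(\rho_it^2)$, and set

$$u_{i+1}=(1-\rho_i\varepsilon)u_i+\rho_id,\qquad p_{i+1}=(1-\rho_i\varepsilon)p_i+\rho_i\varepsilon q .$$

By convexity, $p_{i+1}\in Q_0$. For small $t$ we have $\|u_{i+1}-u_i\|\le3a\rho_it$. Summing these bounds gives

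$$\|u_{i+1}-th\|\le t^2\|v\|+6a\delta t\le7a\delta t\le rt,$$

so $u_{i+1}\in Z_t$. Integrating $\Phi'$ along $[u_i,u_{i+1}]$ and using (8) and (9), we obtain

$$\Phi(u_{i+1})-\Phi(u_i)=\rho_i\big(t^2y+\varepsilon q-\varepsilon\Phi(u_i)\big)+e_i,\qquad\|e_i\|\le\rho_i\big(\tfrac13+M\varepsilon\big)t^2 .$$

Consequently

$$\Phi(u_{i+1})-p_{i+1}=\rho_i\varepsilon\,(p_i-\Phi(u_i))+e_i .$$

The norm of the right-hand side is at most $\rho_i(\frac13+(M+1)\varepsilon)t^2\le\rho_{i+1}t^2$. This completes the induction.

The sequence $u_i$ converges to some $z_k$ with $\|z_k-th\|\le7a\delta t$. By (10) and the closedness of $Q$, we have $\bar x+z_k\in D$. Finally, $\langle l,u_0\rangle\le t^2\langle l,v\rangle$, and (8) gives

$$\langle l,u_{i+1}\rangle\le(1-\rho_i\varepsilon)\langle l,u_i\rangle+\rho_ia\|l\|t^2 .$$

Hence

$$t^{-2}\langle l,z_k\rangle\le\langle l,v\rangle\prod_{i\ge0}(1-\rho_i\varepsilon)+2a\|l\|\delta .$$

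The product lies in $[1-2\delta\varepsilon,1]$ and so tends to $1$ as $k\to\infty$. This proves (7). □

**Lemma 2** *Let $X,Y,Z$ be Hilbert spaces and $T\in\mathcal L(Z,Y)$. Suppose that $\operatorname{im}A-K$ is dense and $\operatorname{im}A+\operatorname{im}T-K\ne Y$. Then there are unit vectors $\mu_j\in Y$, converging weakly to $0$, with*

$$\|A^*\mu_j\|+\|T^*\mu_j\|+\sigma(\mu_j,Q_1)\to0 .$$

*Proof* The displayed sum equals $\sigma(-\mu_j,S)$, where $S=AU_X+TU_Z-Q_1$ is convex and weakly compact. If this support function had a positive lower bound on the unit sphere, $S$ would contain a ball around $0$. This contradicts the hypothesis, so there are unit vectors along which the sum tends to $0$.

Any weak cluster point $\mu$ of these vectors satisfies $A^*\mu=0$ and $\mu\in N$. By density, $\mu=0$. □

## 4 Existence of multipliers

We first prove a statement that allows corrections in the cone $C_\ell$, which may be larger than the kernel. Its second-order part is the condition known under Robinson's constraint qualification [8], [7, Theorem 3.45].

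**Theorem 2** *Let $X,Y$ be Banach spaces, let (S) hold, and let $\bar x$ be a local solution of (1). Suppose that $\langle\ell,h\rangle\le0$ and that $F$ is 2-regular in the direction $h$ relative to $\ell$. Let $\mathcal T\subset T^2_Q(\bar y,Ah)$ be a convex set with*

$$B[h,h]\in\operatorname{cl}(\mathcal T+K-\operatorname{im}A).\tag{11}$$

*Then there is $\lambda\in N$ with $\ell+A^*\lambda=0$. If $f$ is twice differentiable at $\bar x$, then $\lambda$ can be chosen so that also*

$$f''(\bar x)[h,h]+\langle\lambda,B[h,h]\rangle-\sigma(\lambda,\mathcal T)\ge0.\tag{12}$$

If $\operatorname{im}A-K$ is dense, (11) holds for every nonempty $\mathcal T$. If $Ah\in K$, then $0\in T^2_Q(\bar y,Ah)$.

*Proof* First, $\mathcal T+K\subset T^2_Q(\bar y,Ah)$. To see this, let $q_k=\bar y+t_kAh+\frac12t_k^2w+o(t_k^2)$ lie in $Q$, and let $q\in Q$, $b\ge0$. The point $q_k+\frac12t_k^2b(q-q_k)$ lies in $Q$ for large $k$, and it equals $q_k+\frac12t_k^2b(q-\bar y)+O(t_k^3)$.

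Put $\alpha=f''(\bar x)[h,h]$ if $f$ is twice differentiable at $\bar x$, and $\alpha=\kappa\|h\|^2$ otherwise. Take $\delta_0$ and $c$ from Lemma 1 with $l=\ell$.

Let $v\in X$ and $w\in\mathcal T+K$, and suppose that $y=Av+B[h,h]-w$ satisfies $\|y\|<\delta\le\delta_0$. Then

$$F(\bar x+th+\tfrac12t^2v)=\bar y+tAh+\tfrac12t^2(w+y)+o(t^2).$$

So Lemma 1 applies to $v/2$, along the sequence $t_k$ associated with $w$. It gives feasible points $\bar x+z_k$. By the first inequality in (7),

$$0\le f(\bar x+z_k)-f(\bar x)\le\langle\ell,z_k\rangle+\big(\tfrac12\alpha+c_1\delta+o(1)\big)t_k^2,$$

where $c_1$ does not depend on $v$, $w$ or $\delta$. Now use the second inequality in (7) and let $\delta\downarrow\|y\|$. With $c_2=2(c+c_1)$ we obtain

$$\langle\ell,v\rangle+\alpha\ge-c_2\|y\|\qquad\text{whenever }\|y\|<\delta_0 .$$

Thus the convex sets

$$E=\{(Av+B[h,h]-w,\ \langle\ell,v\rangle+\alpha)\mid v\in X,\ w\in\mathcal T+K\},$$

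$$W=\{(y,s)\mid\|y\|<\delta_0,\ s<-c_2\|y\|\}$$

are disjoint, and $W$ is open. Hence some nonzero $(\lambda,\lambda_0)\in Y^*\times\mathbb R$ satisfies

$$\inf_E\,(\langle\lambda,y\rangle+\lambda_0s)\ \ge\ \sup_W\,(\langle\lambda,y\rangle+\lambda_0s)\ \ge\ 0 .$$

Clearly $\lambda_0\ge0$. If $\lambda_0=0$, the supremum equals $\delta_0\|\lambda\|>0$, while the infimum is nonpositive by (11). So we may take $\lambda_0=1$. Then

$$\langle\ell+A^*\lambda,v\rangle+\alpha+\langle\lambda,B[h,h]-w\rangle\ge0\qquad\forall\,v\in X,\ w\in\mathcal T+K .$$

This yields $\ell+A^*\lambda=0$, $\lambda\in N$, and (12). □

*Proof of Theorem 1(a)* If (3) holds, there is nothing to prove. Assume that $\operatorname{im}A-K$ is dense.

Let $h\in\mathcal H$ and let $\delta>0$ be small. By density there are $v\in X$ and $w\in K$ with $\|Av+\frac12B[h,h]-w\|<\delta$. Since $\bar y+t^2w\in Q$ for small $t$, Lemma 1 applies with $l=0$. It gives feasible points $\bar x+z_k$ with $\|z_k-t_kh\|\le c\delta t_k$. Local optimality implies $\langle\ell,h\rangle\ge-c\delta\|\ell\|$. As $\delta$ is arbitrary, $\langle\ell,h\rangle\ge0$.

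The set $\mathcal H$ is nonempty, symmetric and open in $\ker A$. Therefore $\ell$ vanishes on $\ker A$. It follows that $F$ is 2-regular relative to $\ell$ in every direction $h\in\mathcal H$. Theorem 2 with $\mathcal T=\{0\}$ completes the proof. □

**Corollary 1** *Let $X,Y$ be Banach spaces, let (S) hold, and let $\bar x$ be a local solution of (1). Suppose that, for some $h\in\ker A$, the cone $\operatorname{im}A+B[h,\ker A]-K$ has nonempty interior relative to its closed linear span. Then (2) has a solution. For $Q=\{0\}$ it suffices that*

$$\operatorname{im}F'(\bar x)+F''(\bar x)[h,\ker F'(\bar x)]$$

*be closed for some $h\in\ker F'(\bar x)$.*

*Proof* If (3) fails, the cone is convex and dense and has nonempty interior in $Y$. Hence it equals $Y$, and Theorem 1(a) applies. □

For $Q=\{0\}$ and $h=0$, this is Lyusternik's closed-range hypothesis.

## 5 Necessity of 2-regularity

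In this section $X$ and $Y$ are Hilbert spaces and $X$ is separable. For $x$ near $\bar x$, define

$$\gamma(x)=\inf\Big\{\limsup_{j\to\infty}\|F'(x)^*\mu_j\|\ \Big|\ \|\mu_j\|=1,\ \mu_j\to0\text{ weakly},\ \sigma(\mu_j,Q_1)\to0\Big\},$$

with $\inf\emptyset=+\infty$. This number measures the regularity of $F'(x)$ modulo finite-dimensional defects. Let

$$\Omega=\{x\ne\bar x\mid\operatorname{dist}(F(x),Q)\le\|x-\bar x\|^2\}.$$

Modifying a mapping near degenerate points without changing its jet is a familiar method in the theory of sufficiency of jets [12]. There one works in disjoint balls around a sequence of points. Here we must remove *all* nearby feasible points, and a cover by small balls can have unbounded multiplicity. We deal with this by giving each ball its own covector. Orthogonality relations between the covectors make the estimates independent of the multiplicity.

**Theorem 3** *Let $F$ satisfy (S), and suppose that $\gamma(x)=o(\|x-\bar x\|)$ as $x\to\bar x$ in $\Omega$. Then there is a mapping $\tilde F$ satisfying (S), with the same value and the same first and second derivatives at $\bar x$ as $F$, such that $\bar x$ is an isolated point of $\tilde F^{-1}(Q)$.*

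*Proof* Assume that $\bar x=0$ and $\bar y=0$.

*Step 1: a cover.* Choose $s_0>0$ so that $F'$ is $\kappa$-Lipschitz on $2s_0U_X$. Decreasing $s_0$ if necessary, choose a concave nondecreasing function $\omega:(0,\infty)\to(0,\frac14]$ with $\omega(0+)=0$ such that

$$\gamma(x)<r(x):=\omega(\|x\|)\|x\|\qquad\forall\,x\in\Omega_0:=\Omega\cap s_0U_X .$$

If $\Omega_0$ is empty, take $\tilde F=F$. Otherwise let $(x_i)_{i\ge1}$ be a dense sequence in $\Omega_0$, and put $r_i=r(x_i)$. The balls $x_i+r_iU_X$ cover $\Omega_0$.

For $x\ne0$, let $I(x)=\{i\mid\|x-x_i\|\le2r_i\}$. If $i\in I(x)$, then $\frac12\|x\|\le\|x_i\|\le2\|x\|$. By the concavity of $\omega$,

$$\tfrac14r(x)\le r_i\le4r(x)\qquad\forall\,i\in I(x).\tag{13}$$

*Step 2: covectors.* Put $\eta_j=2^{-j}r_j^2$. We choose unit vectors $\lambda_j$ inductively so that

$$\|F'(x_j)^*\lambda_j\|\le r_j,\qquad\sigma(\lambda_j,Q_1)<\eta_j,\tag{14}$$

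and so that $\lambda_j$ is orthogonal to the finitely many vectors

$$\lambda_i\ \ (i<j),\qquad F(x_m)\ \ (m\le j),\qquad F'(x_m)F'(x_m)^*\lambda_i\ \ (m\le i<j).\tag{15}$$

To do so, take a weakly null sequence witnessing $\gamma(x_j)<r_j$. Project it onto the orthogonal complement of the vectors (15), and normalize. This changes its terms by $o(1)$ in norm. Since $Q_1$ is bounded, a sufficiently late term satisfies (14).

*Step 3: estimates.* Let $P_x$ be the orthogonal projection onto the closed span of $\{\lambda_i\mid i\in I(x)\}$. Below, $C$ denotes constants independent of $x$. We claim that

$$\|P_xF'(x)\|\le Cr(x),\qquad\|P_xF(x)\|\le Cr(x)^2.\tag{16}$$

We may assume that $I(x)\neq\emptyset$. Let $m=\min I(x)$. By (15), the vectors $F'(x_m)^*\lambda_i$, $i\in I(x)$, are mutually orthogonal, and $P_xF(x_m)=0$. Hence, by (13) and (14),

$$\|P_xF'(x_m)\|=\sup_{i\in I(x)}\|F'(x_m)^*\lambda_i\|\le\sup_{i\in I(x)}\big(r_i+\kappa\|x_i-x_m\|\big)\le(4+16\kappa)\,r(x).$$

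Also $\|x-x_m\|\le8r(x)$. Both inequalities in (16) now follow from the Lipschitz continuity of $F'$ and Taylor's formula at $x_m$.

*Step 4: the perturbation.* Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Put

$$\theta_i(x)=\varphi\Big(\frac{\|x-x_i\|^2}{r_i^2}\Big),\qquad\Theta(x)y=\sum_i\theta_i(x)\langle\lambda_i,y\rangle\lambda_i,\qquad\eta=\sum_i\eta_i\lambda_i .$$

The operator $\Theta(x)$ is diagonal, with norm $\sup_i\theta_i(x)\le1$. The $k$-th derivative of $\theta_i$ is bounded by $C_kr_i^{-k}$ and vanishes at $x$ unless $i\in I(x)$. By (13), the mapping $\Theta:X\setminus\{0\}\to\mathcal L(Y,Y)$ is therefore $C^\infty$ in the operator norm, and

$$\|\Theta^{(k)}(x)\|\le C\,r(x)^{-k},\qquad\Theta^{(k)}(x)[\cdot]=\Theta^{(k)}(x)[\cdot]\,P_x\qquad(k=0,1,2).\tag{17}$$

Moreover, $\|P_x\eta\|\le16r(x)^2$. Define

$$G(x)=\Theta(x)(\eta-F(x))\quad(x\neq0),\qquad G(0)=0,\qquad\tilde F=F+G .$$

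For $x\ne0$ we have

$$G'(x)\xi=\Theta'(x)[\xi](\eta-F(x))-\Theta(x)F'(x)\xi .$$

By (16) and (17),

$$\|G(x)\|\le Cr(x)^2,\qquad\|G'(x)\|\le Cr(x).\tag{18}$$

Since $r(x)=o(\|x\|)$, the mapping $G$ is twice differentiable at $0$, with $G'(0)=0$ and $G''(0)=0$. For $x\ne0$, the formula for $G'$ gives

$$\limsup_{x'\to x}\frac{\|G'(x')-G'(x)\|}{\|x'-x\|}\le\|\Theta''(x)\|\,\|P_x(\eta-F(x))\|+2\|\Theta'(x)\|\,\|P_xF'(x)\|+\kappa\le C .$$

At $x=0$ this upper limit is zero. A uniform bound on pointwise Lipschitz constants in a ball implies the Lipschitz property there. Hence $G'$ is Lipschitz near $0$, and $\tilde F$ satisfies (S) with the required derivatives.

*Step 5: isolation.* Let $x\ne0$ be so small that $\|x\|\le s_0$, $\|\tilde F(x)\|\le1$ and $\|G(x)\|<\|x\|^2$. The last inequality is possible by (18).

If $x\notin\Omega$, then $\operatorname{dist}(F(x),Q)>\|G(x)\|$, so $\tilde F(x)\notin Q$. If $x\in\Omega$, then $\theta_i(x)=1$ for some $i$, and

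$$\langle\lambda_i,\tilde F(x)\rangle=\eta_i>\sigma(\lambda_i,Q_1).$$

Thus $\tilde F(x)\notin Q_1$, and again $\tilde F(x)\notin Q$. □

**Corollary 2** *Let $F$ satisfy (S), and let $\operatorname{im}A-K$ be dense. The conclusion of Theorem 3 holds in each of the following cases.*

(a) *$\operatorname{im}A+B[h,X]-K\ne Y$ for every $h\in X$.*

(b) *$Q=\{0\}$, the operator $\xi\mapsto B[\xi,\cdot]$ is compact from $(\ker A)^\perp$ to $\mathcal L(X,Y)$, and $F$ is not 2-regular along the kernel.*

*Proof* (a) Lemma 2 with $T=B[d,\cdot]$ gives

$$\gamma(\bar x+d)\le\|F'(\bar x+d)-A-B[d,\cdot]\|=o(\|d\|).$$

(b) Let $\bar x+d\in\Omega$, and write $d=h+\xi$ with $h\in\ker A$ and $\xi\perp\ker A$. Then $\|A\xi\|=O(\|d\|^2)$. Since $A$ is injective on $(\ker A)^\perp$, the vectors $\xi/\|d\|$ converge weakly to $0$ as $d\to0$. By compactness, $\|B[\xi,\cdot]\|=o(\|d\|)$.

Apply Lemma 2 to the restriction of $B[h,\cdot]$ to $\ker A$. The restriction of $B[h,\cdot]$ to $(\ker A)^\perp$ is compact, so its adjoint sends the resulting weakly null sequence $\mu_j$ to a sequence tending to $0$ in norm. Thus $A^*\mu_j\to0$ and $B[h,\cdot]^*\mu_j\to0$. Consequently

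$$\gamma(\bar x+d)\le\|F'(\bar x+d)-A-B[h,\cdot]\|=o(\|d\|).\qquad\square$$

*Proof of Theorem 1(b)* Let $\pi$ be the orthogonal projection onto $\ker A$, and consider the mapping

$$\bar x+d\mapsto\bar y+Ad+\tfrac12B_0[\pi d,\pi d].$$

Its second derivative satisfies $B[h,X]=B_0[\pi h,\ker A]$ for all $h\in X$. Corollary 2(a) therefore gives a mapping $F$ with the prescribed data for which $\bar x$ is an isolated feasible point.

Since (4) fails, there is $\ell$ with $-\ell\notin A^*N$. The point $\bar x$ is a local solution for $f=\langle\ell,\cdot\rangle$. By the choice of $\ell$, system (2) has no solution with $\lambda_0>0$. It has none with $\lambda_0=0$ because (3) fails. □

For $Q=\{0\}$ and a dense image, (4) implies that $A$ is onto, so that (5) holds with $h=0$. Hence Corollary 2(b) gives a stronger form of the equivalence. For equality constraints satisfying its compactness assumption, the equivalence remains true when the *entire* second derivative is prescribed.

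## 6 Smoothness requirements

The next result shows that the Lipschitz assumption on $f'$ in Theorem 1(a) is sharp. It also shows that terms of $F$ of order three and higher cannot take over the role of $B$.

**Proposition 1** *Let $X$ be a Hilbert space and $Q=\{0\}$. Let $F$ satisfy (S), and let $\operatorname{im}A$ be dense and different from $Y$.*

(a) *Let $\omega:\mathbb R_+\to\mathbb R_+$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(s)/s\to\infty$ as $s\downarrow0$. There is a differentiable $f$, whose derivative has modulus of continuity at most a multiple of $\omega$, such that $\bar x$ is a local solution of (1) and (2) has no solution.*

(b) *If $F''(\bar x)=0$, there is such an $f$ that is a polynomial of degree two.*

*Proof* Let $\omega$ be as in (a). Let $E$ be the Banach space of those $l\in X^*$ for which $|\langle l,x\rangle|\le C\omega(\|Ax\|)$ on the unit sphere, normed by the least such $C$. The operator $A^*:Y^*\to E$ is bounded by the concavity of $\omega$, and it is injective by density.

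Since $A$ is not onto, there are unit vectors $\mu_j\in Y^*$ with $\varepsilon_j=\|A^*\mu_j\|\to0$. Then

$$\|A^*\mu_j\|_E\le\sup_{s>0}\frac{\min\{\varepsilon_j,s\}}{\omega(s)}=\frac{\varepsilon_j}{\omega(\varepsilon_j)}\to0 .$$

By the open mapping theorem, there is $\ell\in E\setminus\operatorname{im}A^*$. For this $\ell$, system (2) has no solution.

(a) If $\bar x+d\in D$ and $d$ is small, then $\|Ad\|\le\frac\kappa2\|d\|^2$. Hence $|\langle\ell,d\rangle|\le C\|d\|\,\omega(\|d\|)$. By concavity, $\int_0^s\omega\ge\frac12s\,\omega(s)$. So $\bar x$ is a local solution for

$$f(\bar x+d)=\langle\ell,d\rangle+2C\int_0^{\|d\|}\omega(s)\,ds .$$

The mapping $d\mapsto\omega(\|d\|)d/\|d\|$ has modulus of continuity at most $3\omega$, which gives the required smoothness.

(b) Now $\|Ad\|\le\epsilon(\|d\|)\|d\|^2$ for small feasible $d$, where $\epsilon$ is positive and nondecreasing on $(0,\infty)$ and $\epsilon(0+)=0$. The function $\psi(s)=\int_0^{2s}\epsilon$ is convex and increasing, and $s\,\epsilon(s)\le\psi(s)=o(s)$. Thus $\omega=\psi^{-1}$ is admissible above.

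The corresponding $\ell$ satisfies $|\langle\ell,d\rangle|\le C\|d\|^2$ for small feasible $d$. Take $f(\bar x+d)=\langle\ell,d\rangle+C\|d\|^2$. □

The mapping constructed in the proof of Theorem 1(b) is $C^\infty$ in a punctured neighborhood of $\bar x$. Its second derivative is bounded there, but need not be continuous at $\bar x$. We do not know whether Theorem 1(b) holds with $F\in C^2$. Among polynomial mappings we can prove that 2-regularity in finitely many directions jointly is necessary. The argument is in the spirit of Kakutani's shift construction [11].

**Proposition 2** *Let $X,Y$ be Hilbert spaces with $X$ separable, and let $\operatorname{im}A$ be dense. Suppose that*

$$\operatorname{im}A+\sum_{i=1}^nB[h_i,X]\ne Y$$

*for every finite family $h_1,\dots,h_n\in X$. Then there are a linear isometry $J:X\to Y$ and $y_0\in Y$ such that $0$ is the only zero of*

$$Ax+\tfrac12B[x,x]+\|x\|^4(Jx+y_0).$$

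*Proof* The hypotheses force $\dim X=\infty$. Let $(e_j)$ be an orthonormal basis of $X$. Using Lemma 2 with $Q=\{0\}$ and projecting as in Step 2 above, choose an orthonormal family $\{\lambda_j,\mu_j\}_{j\ge1}$ with

$$\|A^*\nu\|+\sum_{i\le j}\|B[e_i,\cdot]^*\nu\|\le4^{-j}\qquad\text{for }\nu\in\{\lambda_j,\mu_j\}.$$

Set $Je_j=\lambda_j$ and $y_0=\sum_j2^{-j}\mu_j$. Let $\pi_j$ be the orthogonal projection onto the closed span of $\{e_i\}_{i\ge j}$, and $P_j$ the one onto the closed span of $\{\lambda_i,\mu_i\}_{i\ge j}$.

Fix $x\ne0$. Since $B[x,x]=B[\pi_jx,\pi_jx]+B[x-\pi_jx,x+\pi_jx]$, there is $C_x$ independent of $j$ with

$$\|P_j(Ax+\tfrac12B[x,x])\|\le C_x4^{-j}+\tfrac12\|B\|\,\|\pi_jx\|^2 .$$

On the other hand,

$$\|x\|^4\,\|P_j(Jx+y_0)\|\ge\tfrac12\|x\|^4\big(\|\pi_jx\|+2^{-j}\big).$$

Since $\pi_jx\to0$, the second bound exceeds the first for large $j$. Hence $x$ is not a zero. □

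## 7 Illustrative examples

In the examples $Q=\{0\}$. The letter $S$ denotes a compact injective self-adjoint operator on an infinite-dimensional separable Hilbert space $H$, so $\operatorname{im}S$ is dense and not closed.

*Example 1* Let $H$ be the Sobolev space $H^1$ of the circle, which is an algebra with unit $\mathbf 1$. Consider the control system

$$\dot y=u,\qquad\dot z=Sy+y^2,\qquad y(0)=z(0)=0,\qquad u\in X=L^2(0,1;H),$$

with terminal constraint $F(u)=(y(1),z(1))=0$. At $\bar u=0$ we have $\operatorname{im}A=H\times\operatorname{im}S$. The linearized reachable set is thus dense and of infinite codimension.

Take a smooth $\phi\ne0$ with $\phi(0)=\phi(1)=\int_0^1\phi=0$. For $w\in H$, the controls $h=\dot\phi\,\mathbf 1$ and $\xi=\dot\phi\,w$ lie in $\ker A$, and

$$B[h,\xi]=\Big(0,\ 2w\int_0^1\phi^2\Big).$$

Hence (5) holds. The direction $h$ plays the role of the loop in Coron's return method [9]. By Theorem 1(a), every objective with Lipschitz derivative that has a constrained local minimum at $\bar u$ admits a normal multiplier in $H\times H$.

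For instance, let

$$f(u)=\Big\langle l,\int_0^1y\,dt\Big\rangle+C\|u\|^2 .$$

If $\bar u$ is a local solution, the multiplier rule gives $l\in\operatorname{im}S$. Conversely, if $l=S\mu$, the first term equals $-\langle\mu,\int_0^1y^2dt\rangle$ on the feasible set, so $\bar u$ is a solution for large $C$. Without the term $y^2$ in the system, $\bar u$ is a solution for every $l$ and every $C\ge0$, and the Lagrange principle fails.

*Example 2* Theorem 1(a) fails if the kernel in (5) is replaced by $X$. Let $F(s,x,z)=(s,Sx+sz)$ on $\mathbb R\times H\times H$, and take the origin as the reference point. The image of $A$ is dense, and $\operatorname{im}A+B[h,X]=Y$ for $h=(1,0,0)$.

The feasible set is $\{0\}\times\{0\}\times H$. So the origin minimizes $\langle l,x\rangle$ for every $l$, and (2) has no solution when $l\notin\operatorname{im}S$.

*Example 3* The converse concerns all problems with given data, and cannot be asserted for each individual $F$. Let $(v_j)$ be dense in the unit sphere of $H$, and put

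$$F(x,z)=Sx+\sum_jz_j^2v_j,\qquad(x,z)\in H\times\ell^2 .$$

Quadratic mappings of this type are familiar from the theory of dual algebras [6]. At the origin, $A$ and all the operators $B[h,\cdot]$ are compact, so (5) never holds.

By successive approximation, every $y\in H$ equals $\sum_jz_j^2v_j$ for some $z$ with $\|z\|^2\le2\|y\|$. One prescribed coordinate of $z$ can be taken to be zero.

Suppose that the origin is a local solution for an objective satisfying (S), with $f'(0)=(l,l')$. For each $v\in H$ there is $z$ with $\|z\|^2\le2\|Sv\|$ such that the points $(t^2v,\pm tz)$ are feasible. Adding the two optimality inequalities and letting $t\to0$ gives $\langle l,v\rangle\ge-\kappa\|Sv\|$. Hence $l\in\operatorname{im}S$. Representing $-v_j$ without the $j$-th coordinate gives feasible points $(0,t(\pm e_j\pm z))$ for all choices of signs, and so $l'=0$.

Thus the Lagrange principle holds for this particular $F$. By Corollary 2(a), it is destroyed by a perturbation whose value and first two derivatives vanish at the origin.
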